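# Streaming Anomaly Detection Below the Eigengap Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Subspace anomaly detectors score a point by its distance from the top-$k$ singular subspace of past data. Huang and Kasiviswanathan showed that a one-pass matrix sketch can approximate these scores, but the sketch size in their theorem, and in later improvements, grows at least inversely with the eigengap. We show that randomization reduces this dependence by a factor that is polynomial in the dimension $m$.

Let $\gamma$ be the relative gap after the $k$th eigenvalue, and let $\rho$ be the sum of the later eigenvalues divided by the $k$th. Our algorithm approximates the scores of all unit vectors within $\epsilon$ using
$$\tilde O\Big(mk+\frac{m\rho}{\epsilon}+\frac{\rho\sqrt{m(k+\rho)}}{\epsilon\gamma}\Big)$$
words, compared with $O(mk+m\rho/(\epsilon\gamma))$ for *Frequent Directions*. Up to logarithmic factors and the trivial cap of $m^2$, we prove that the first bound is optimal for randomized algorithms and the second for deterministic ones.

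## 1 Introduction

Systems that monitor networks or machines see far more data than they can keep. A common approach is to summarize normal behavior by the leading $k$ principal components and to flag points that lie far from their span [11]. Maintaining these components exactly takes memory quadratic in the number of features $m$.

Huang and Kasiviswanathan [9] proposed using an $m\times\ell$ sketch instead. Their main theorem [9, Theorem 13] bounds, for every unit vector, the difference between the sketched score and the score from a global singular value decomposition (SVD). In this paper, we determine how much memory such a guarantee needs.

Let $\lambda_1\ge\dots\ge\lambda_m$ be the squared singular values of the data, and put
$$\gamma=\frac{\lambda_k-\lambda_{k+1}}{\lambda_k},\qquad \rho=\frac{\lambda_{k+1}+\dots+\lambda_m}{\lambda_k}.$$
The table shows the sketch size $\ell$ that gives score error $\epsilon$. The memory is $O(m\ell)$ words in each case. Constants and logarithms are omitted.

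| Result | Sketch size $\ell$ |
|---|---|
| Huang and Kasiviswanathan [9] | at least $\sqrt m\,k\rho/(\epsilon\gamma)$, for one $\epsilon$ fixed by the spectrum |
| *Frequent Directions* [6] with the Davis–Kahan theorem [5] | $k+\rho/(\epsilon\gamma)$ |
| **This paper (Theorem 10)** | $k+\dfrac{\rho}{\epsilon}+\dfrac{\rho}{\epsilon\gamma}\sqrt{\dfrac{k+\rho}{m}}$ |

The earlier bounds make the spectral error of the sketch smaller than the eigengap. We allow it to be much larger. Only $O(k+\rho)$ directions compete for a place among the top $k$, and a coarse deterministic sketch finds their span approximately. To choose within that span, we sample what the sketch has discarded. The sampling error is spread over all $m$ dimensions, so little of it falls on the competing directions.

**Our Contributions.** We give a one-pass algorithm with the following properties.

1. Its guarantee holds for any fixed stream and for all query points simultaneously. It needs a gap only at rank $k$, and it does not depend on $\lambda_1/\lambda_k$.
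2. It improves the gap-dependent term by a factor of $\sqrt{m/(k+\rho)}$, up to logarithms, and keeps the $O(m\ell)$ amortized update time of *Frequent Directions*.
3. Its memory is optimal in $m,k,\rho,\gamma$ and $\epsilon$ jointly, up to logarithmic factors (Theorem 14).
4. No deterministic algorithm can match it (Theorem 15).

For example, fix $k$, $\rho\ge4$ and a small $\epsilon$. At $\gamma=m^{-1/2}$ we use $\tilde O(m)$ memory, while deterministic algorithms need $\Omega(m^{3/2})$. At $\gamma=1/m$ we use $\tilde O(m^{3/2})$, while they need $\Omega(m^2)$.

## 2 Related Work

*Frequent Directions* is due to Liberty [13], and its tail bound is due to Ghashami and Phillips [7]; see also [6]. The theorem of [9] concerns a faster randomized variant. It requires all eigenvalues to be distinct and depends on the smallest gap between any two of them. The first row of the table follows from its condition (7) by replacing that gap with $\lambda_k-\lambda_{k+1}$ and omitting two ratios that [9] treats as constants.

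Sharan, Gopalan and Wieder [17] obtained arbitrarily accurate scores from any spectral covariance sketch, assuming a gap only at rank $k$. Their work is the closest to ours. The second row of the table is the sharpest form of this approach that we know. *Frequent Directions* is space optimal for covariance error [6], so going further requires a different approach.

Price and Xun [16] obtain near-linear memory for $k=1$ without a bound on $\rho$, provided $\lambda_1/\lambda_2$ is at least polylogarithmic. Kacham and Woodruff [10] treat constant ratios in random order. We are concerned with ratios close to one. Gap-free results for stochastic streams, such as [8], allow mixing between nearly equal eigenvalues and hence do not control rank-$k$ scores. Bilinear sketches [4, 18] estimate eigenvalues in space independent of $m$, with a higher polynomial dependence on the accuracy.

Several of our ingredients come from other settings:

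- Removing a low-rank part and estimating the remainder at random is the idea behind Hutch++ [14].
- We sample entries as in [1], after the random rotation of [3].
- O'Rourke, Vu and Wang [15] showed that random noise moves the singular vectors of low-rank matrices much less than worst-case bounds predict.
- Estimating a Neumann series with independent factors appears in [2].
- Schur complement reduction is classical, and our use of Sylvester equations is in the spirit of relative perturbation theory [12].
- Our lower bounds build on the constructions of Woodruff [21] and Price and Xun [16], in which a second player amplifies a known part of a hidden vector.

## 3 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. For symmetric $A$, $\lambda_i(A)$ is the $i$th largest eigenvalue and $P_k(A)$ is the orthogonal projector onto the top $k$ eigenvectors, with ties broken arbitrarily. A scalar added to a matrix stands for that multiple of the identity. The score of $\mathbf y$ under an orthogonal projector $P$ is $a_P(\mathbf y)=\|(I-P)\mathbf y\|$.

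**Claim 1.** *For orthogonal projectors $P,P'$ of equal rank,*
$$\sup_{\|\mathbf y\|=1}|a_P(\mathbf y)-a_{P'}(\mathbf y)|=\|P-P'\|=\|(I-P')P\|.$$

*Proof.* The last two quantities both equal the sine of the largest principal angle. The triangle inequality bounds the supremum by $\|P-P'\|$. Vectors in the range of $P$ attain $\|(I-P')P\|$. □

**Claim 2.** *If $A,A'$ are symmetric and $\lambda_{\min}(A)-\lambda_{\max}(A')\ge a>0$, then $\|X\|\le\|AX-XA'\|/a$ for every $X$.*

*Proof.* Shift both matrices so that $A'\succeq0$. Then $\|AX\|\ge\lambda_{\min}(A)\|X\|$ and $\|XA'\|\le\lambda_{\max}(A')\|X\|$. □

**Theorem 3** (Davis and Kahan [5], combined with Weyl's inequality). *If $A,A'$ are symmetric and $\lambda_k(A)>\lambda_{k+1}(A)$, then*
$$\|P_k(A)-P_k(A')\|\le \frac{2\|A-A'\|}{\lambda_k(A)-\lambda_{k+1}(A)}.$$

**Theorem 4** (Matrix Bernstein inequality, restated from [19, Theorem 1.6]). *Let $X_a$ be independent mean-zero $q\times q$ matrices with $\|X_a\|\le b$. Suppose that $\sum_a\mathbb E X_aX_a^\top$ and $\sum_a\mathbb E X_a^\top X_a$ have norm at most $v$. Then for $h>0$, with probability at least $1-2qe^{-h}$,*
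$$\Big\|\sum_aX_a\Big\|\le\sqrt{2vh}+2bh/3.$$

## 4 Streaming Anomaly Detection

**Streaming Anomaly Detection Task.** As in [9, Theorem 13], fix a sequence of matrices $Y_1,\dots,Y_t$. The $n_j$ columns of $Y_j$ are the unit vectors in $\mathbf R^m$ accepted as normal at timestep $j$. Let $C=\sum_{j\le t}Y_jY_j^\top$ and $\lambda_i=\lambda_i(C)$. For a rank $1\le k<m$, define
$$g=\lambda_k-\lambda_{k+1},\qquad \tau=\sum_{i>k}\lambda_i,\qquad \gamma=g/\lambda_k,\qquad\rho=\tau/\lambda_k.$$
We assume $g>0$, so that $P=P_k(C)$ is well defined. The task is to approximate $a_P$ on the whole unit sphere after one pass.

### 4.1 Global Algorithm

The reference algorithm stores $C$, or equivalently the left singular vectors and singular values of the data, and computes $P$ exactly. It uses $O(m^2)$ words. We therefore consider only sketch sizes $\ell\le m$.

### 4.2 Sketching Algorithm

We assume that $m$ is a power of two, since padding with zeros at most doubles it. For a failure probability $\delta\in(0,1/2]$, set
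$$h=\lceil6\log_2(2m/\delta)\rceil,\qquad J=\log_2m,\qquad s=\lceil m\ell/h\rceil.$$
Let $H$ be the orthogonal $m\times m$ Walsh–Hadamard matrix.

**Definition 1.** *A* probe *consists of two matrices $R=H\,\mathrm{diag}(\boldsymbol\sigma)$ and $R'=H\,\mathrm{diag}(\boldsymbol\sigma')$, where $\boldsymbol\sigma,\boldsymbol\sigma'$ are uniform sign vectors, together with $s$ uniform positions $(i_a,j_a)\in\{1,\dots,m\}^2$. All these choices are independent. The* counters *of a matrix $X$ are the $s$ numbers $(RXR'^\top)_{i_aj_a}$. They determine the estimate*
$$\mathcal S(X)=\frac{m^2}{s}\sum_{a=1}^s(RXR'^\top)_{i_aj_a}\,R^\top\mathbf e_{i_a}\mathbf e_{j_a}^\top R'.$$

We draw independent probes $\mathcal S_0,\dots,\mathcal S_{J-1}$ at the start. We maintain their counters for $C$, along with a *Frequent Directions* sketch $B\in\mathbf R^{m\times\ell}$. Both start at zero.

**Algorithm 1: ProbeUpdate** (absorbing the batch $Y_t$)

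1. Split $Y_t$ into blocks $Y$ of at most $\ell$ columns. For each block, compute the left singular vectors $\mathbf u_i$ and singular values $\sigma_i$ of $[B\,|\,Y]$. Replace $B$ by the matrix with columns $(\sigma_i^2-\sigma_\ell^2)^{1/2}\mathbf u_i$, $i\le\ell$.
2. For each column $\mathbf y$ of $Y_t$, each probe and each $a\le s$, add $(R\mathbf y)_{i_a}(R'\mathbf y)_{j_a}$ to counter $a$.

**Algorithm 2: ProbeBasis** (computing the basis at time $t$)

1. Let $\mu=\lambda_k(BB^\top)$. Let $V\in\mathbf R^{m\times q}$ hold the orthonormal eigenvectors of $BB^\top$ with eigenvalue above $\mu/4$. Put $Q=I-VV^\top$.
2. Subtract the counters of $BB^\top$ from a copy of those of $C$. This represents the matrices $\hat C_j=BB^\top+\mathcal S_j(C-BB^\top)$.
3. Set $X_0=V$. For $j=0,\dots,J-1$, compute $\hat M_j=V^\top\hat C_jX_j$ and $X_{j+1}=Q\hat C_jX_j$.
4. Define $\hat T(z)=\sum_{j<J}z^{-j}(\hat M_j+\hat M_j^\top)/2$.
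5. Set $z_0=\mu$, and $z_{i+1}=\lambda_k(\hat T(z_i))$ for $i<J$.
6. Return $\breve U$, the product of $V$ with the top $k$ eigenvectors of $\hat T(z_J)$.

If some $z_i$ is nonpositive, the algorithm returns an arbitrary orthonormal basis of size $k$. The score of $\mathbf y$ is $\|\mathbf y-\breve U\breve U^\top\mathbf y\|$, as in [9].

Neither $Q$ nor $\hat C_j$ is formed explicitly. Suppose $\ell\ge h^4$. Since $J\le h$, both algorithms use $O(m\ell)$ words. Updating all counters for one point takes $O(Jm\log m+Js)=O(m\ell)$ operations. Applying one $\hat C_j$ to a vector also takes $O(m\ell)$. With the usual cost for a dense SVD, a timestep therefore takes $O(m\ell n_t+m\ell^2\log m)$ operations.

### 4.3 Analysis of Algorithm ProbeBasis

We first bound the residual $E=C-BB^\top$ and the error of a single probe. We then reduce the eigenproblem of $C$ to one of size $q$, and show that the algorithm estimates the reduced matrix accurately.

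**Lemma 5** (Following Ghashami and Phillips [7]). *Let $\ell\ge2k$ and $\Delta=2\tau/\ell$. Then $\|E\|\le\Delta$ and $\|E\|_F\le\sqrt\ell\,\Delta$.*

*Proof.* Each shrinking step adds to $E$ a positive semidefinite matrix with norm $\sigma_\ell^2$ and trace at least $\ell\sigma_\ell^2$. Let $\Delta_0$ be the sum of these values $\sigma_\ell^2$. Then $0\preceq E\preceq\Delta_0I$, and also $E\preceq C$. Evaluating the trace in an eigenbasis of $C$ gives
$$\ell\Delta_0\le\operatorname{tr}E\le k\Delta_0+\tau.$$
Hence $\Delta_0\le\Delta$ and $\operatorname{tr}E\le2\tau$. Finally, $\|E\|_F^2\le\|E\|\operatorname{tr}E\le\ell\Delta^2$. □

The next lemma shows that the error of a probe is smaller on a subspace of small dimension.

**Lemma 6.** *Fix $E\in\mathbf R^{m\times m}$ and $U,W\in\mathbf R^{m\times q}$ with $q\le m$. If $s\ge mh^3$, then with probability at least $1-10m^2e^{-h}$,*
$$\|U^\top(\mathcal S(E)-E)W\|\le9\sqrt{qh^3/s}\;\|E\|_F\|U\|\|W\|.$$

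*Proof.* We may assume $\|U\|=\|W\|=\|E\|_F=1$. For a fixed $\mathbf x$ and $i$, Hoeffding's inequality gives $|(R\mathbf x)_i|\le\sqrt{2h/m}\,\|\mathbf x\|$ except with probability $2e^{-h}$. Apply this with $R$ to the columns of $U$ and $E$. Then, conditionally on $R$, apply it with $R'$ to the columns of $W$ and the rows of $RE$.

Let $\mathbf u_i^\top$ and $\mathbf w_j^\top$ be the rows of $RU$ and $R'W$, and let $E'=RER'^\top$. Except with probability $8m^2e^{-h}$, for all $i,j$,
$$\|\mathbf u_i\|^2\le 2hq/m,\qquad\|\mathbf w_j\|^2\le2hq/m,\qquad |E'_{ij}|\le2h/m.$$

Fix such $R,R'$. The matrix $U^\top\mathcal S(E)W$ has mean $U^\top EW$ and is the sum of the independent matrices
$$L_a=\frac{m^2}{s}E'_{i_aj_a}\mathbf u_{i_a}\mathbf w_{j_a}^\top.$$
We have $\|L_a-\mathbb EL_a\|\le8h^2q/s$ and
$$\sum_a\mathbb EL_aL_a^\top=\frac{m^2}{s}\sum_{i,j}(E'_{ij})^2\|\mathbf w_j\|^2\mathbf u_i\mathbf u_i^\top\preceq\frac{4h^2}{s}\|W\|_F^2\,U^\top U\preceq\frac{4h^2q}{s}I.$$
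The same bound holds for $\sum_a\mathbb EL_a^\top L_a$, and centering only decreases both matrices. By Theorem 4, except with probability $2qe^{-h}$, the error is at most $\sqrt{8qh^3/s}+\frac{16}3qh^3/s$. Since $qh^3/s\le1$, the lemma follows. □

Estimating $V^\top CV$ alone is not enough. The coupling between $V$ and its complement has an effect of order $\Delta^2/\lambda_k$, which can exceed the gap. We account for this coupling exactly.

For any orthogonal matrix $[V\,|\,V_\perp]$ with $V\in\mathbf R^{m\times q}$, define
$$A=V^\top CV,\quad F=V_\perp^\top CV,\quad D=V_\perp^\top CV_\perp,\quad T(z)=A+F^\top(z-D)^{-1}F.\tag{1}$$

**Proposition 7.**

*(a) For $z>\|D\|$, the matrices $C-z$ and $T(z)-z$ have the same number of positive eigenvalues and the same number of zero eigenvalues.*

*For the remaining parts, suppose $g>0$ and $\lambda_k>\|D\|$. Put $T=T(\lambda_k)$ and $\eta=\|F\|/(\lambda_k-\|D\|)$.*

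*(b) We have $q\ge k$ and $\lambda_k(T)=\lambda_k$. If $q>k$, then $\lambda_{k+1}(T)\le\lambda_{k+1}$.*

*(c) If $\kappa\ge1$ and $T\succeq(\lambda_k-\kappa g)I$, then*
$$\|P-VP_k(T)V^\top\|\le\eta+3\eta^2\sqrt{\log_2(2\kappa)}.$$
*The value $\kappa=1/\gamma$ is always admissible.*

*Proof.* Let $\Phi=(z-D)^{-1}F$. For $\mathbf v=V\mathbf x+V_\perp\mathbf x'$, completing the square gives
$$\mathbf v^\top(C-z)\mathbf v=\mathbf x^\top(T(z)-z)\mathbf x-(\mathbf x'-\Phi\mathbf x)^\top(z-D)(\mathbf x'-\Phi\mathbf x).\tag{2}$$
Sylvester's law of inertia proves (a).

From now on, let $z=\lambda_k$. By (a), $T-z$ is singular and has exactly $k$ nonnegative eigenvalues. Thus $\lambda_k(T)=z$. If $q>k$, take $\mathbf x$ in the span of the top $k+1$ eigenvectors of $T$, and take $\mathbf x'=\Phi\mathbf x$. Since $\lambda_{k+1}(T)<z$ and $\|\mathbf v\|\ge\|\mathbf x\|$, identity (2) gives
$$\mathbf v^\top(C-z)\mathbf v\ge(\lambda_{k+1}(T)-z)\|\mathbf v\|^2.$$
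These vectors $\mathbf v$ form a space of dimension $k+1$, so the Courant–Fischer theorem proves (b).

For (c), let $U$ hold the top $k$ orthonormal eigenvectors of $C$. Write $CU=U(z+\Theta)$ with $\Theta\succeq0$ diagonal. The blocks $U_1=V^\top U$ and $U_2=V_\perp^\top U$ satisfy
$$AU_1+F^\top U_2=U_1(z+\Theta),\qquad FU_1+DU_2=U_2(z+\Theta).$$
Claim 2, applied to the transpose of the second equation, gives $\|U_2\|\le\eta$. Multiplying that equation by $\Phi^\top$ gives $F^\top U_2=\Phi^\top FU_1-\Phi^\top U_2\Theta$. Substituting into the first equation yields
$$(T-z)U_1=(U_1+\Phi^\top U_2)\Theta.\tag{3}$$

Let $W$ hold the bottom $q-k$ eigenvectors of $T$. By Claim 1,
$$\|P-VP_k(T)V^\top\|\le\|U_2\|+\|W^\top U_1\|.$$
This finishes the case $q=k$. Otherwise $W^\top(T-z)=-\Gamma W^\top$, where $\Gamma$ is diagonal with entries in $[g,\kappa g]$. Put $N_0=W^\top\Phi^\top U_2$ and $N=W^\top U_1+N_0$. Then $\|N_0\|\le\eta^2$, and (3) gives
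$$\Gamma N+N\Theta=\Gamma N_0.$$
Group the rows according to the interval $[2^ig,2^{i+1}g)$ that contains their entry of $\Gamma$. By Claim 2, the rows of $N$ in group $i$ form a matrix of norm at most $2^{i+1}g\eta^2/(2^ig)=2\eta^2$. There are at most $\log_2(2\kappa)$ groups, so $\|N\|\le2\eta^2\sqrt{\log_2(2\kappa)}$. The bound in (c) follows from $\|W^\top U_1\|\le\|N\|+\|N_0\|$. Finally, $T\succeq0$, so $\kappa=1/\gamma$ is admissible. □

For the rest of this section, assume
$$\max\{2k,\;h^4,\;400h^2\rho\}\le\ell\le m.\tag{4}$$
The returned basis is invariant under scaling the data, so we normalize $\lambda_k=1$. Then $\Delta=2\rho/\ell\le1/(200h^2)$, where $h\ge18$.

Use the matrix $V$ of Algorithm 2 in (1). Weyl's inequality gives $|\mu-1|\le\Delta$ and $\lambda_q\ge\mu/4-\Delta\ge1/5$. Also, $BB^\top$ is block diagonal in the basis $[V\,|\,V_\perp]$. Therefore
$$k\le q\le k+5\rho,\qquad\|F\|\le\Delta,\qquad\|D\|\le\|QC\|\le\mu/4+\Delta\le0.26.\tag{5}$$
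Define
$$\nu=9h^2\Delta\sqrt{q/m}\le0.045.$$

**Lemma 8.** *With probability at least $1-\delta$, we have $\|\hat T(z)-T(z)\|\le5\nu$ for all $z\ge2/3$.*

*Proof.* Write $\hat C_i=C+Z_i$, where $Z_i=\mathcal S_i(E)-E$. The matrices $E$, $V$ and $Q$ are deterministic, and $X_i$ depends only on probes $0,\dots,i-1$. Moreover, $s\ge m\ell/h\ge mh^3$.

Condition on the earlier probes and apply Lemma 6 to probe $i$. Use it once with $U=W=I$, and once with $U=(QC)^pV$ and $W=X_i$ for each $0\le p<J$. With Lemma 5, this gives
$$\|Z_i\|\le9h^2\Delta\le0.045,\qquad \|V^\top(CQ)^pZ_iX_i\|\le\nu\,3^{-p}\|X_i\|.\tag{6}$$
There are $J(J+1)\le m^2$ applications in total. They all succeed except with probability $10m^4e^{-h}\le\delta$. On this event $\|Q\hat C_i\|\le1/3$, and hence $\|X_i\|\le3^{-i}$.

Let $M_j=V^\top(CQ)^jCV$. Then $M_0=A$ and $M_j=F^\top D^{j-1}F$ for $j\ge1$, so $T(z)=\sum_{j\ge0}z^{-j}M_j$. Replacing the factors $\hat C_j,\dots,\hat C_0$ of $\hat M_j$ by $C$ one at a time gives
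$$\hat M_j-M_j=\sum_{i=0}^jV^\top(CQ)^{j-i}Z_iX_i.$$
By (6), this matrix has norm at most $(j+1)3^{-j}\nu$. Symmetrizing does not increase the norm. For $j\ge1$ we also have $\|M_j\|\le3^{1-j}\Delta^2$ by (5). Thus, for $z\ge2/3$,
$$\|\hat T(z)-T(z)\|\le\nu\sum_{j\ge0}(j+1)2^{-j}+3\Delta^2\sum_{j\ge J}2^{-j}=4\nu+\frac{6\Delta^2}m\le5\nu.\qquad\square$$

**Claim 9.** *On the event of Lemma 8, $\|\hat T(z_J)-T(1)\|\le7\nu$.*

*Proof.* For $z\ge2/3$, the resolvent identity and (5) give
$$\|T(z)-T(1)\|\le\frac{\Delta^2|z-1|}{(z-\|D\|)(1-\|D\|)}\le\frac{|z-1|}4.$$
By Proposition 7(b), $\lambda_k(T(1))=1$. So whenever $z_i\ge2/3$,
$$|z_{i+1}-1|\le\|\hat T(z_i)-T(1)\|\le5\nu+|z_i-1|/4.$$
Induction gives $|z_i-1|\le\frac{20}3\nu+4^{-i}\Delta\le\frac13$ for all $i\le J$. Applying the second inequality at $i=J$ gives the bound $\frac{20}3\nu+\Delta/m^2\le7\nu$. □

We can now compare the sketched scores with the global ones.

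**Theorem 10.** *Let $Y_1,\dots,Y_t$ be any fixed sequence with $\lambda_k>\lambda_{k+1}$, and let $\hat U$ hold the top $k$ left singular vectors of $[Y_1|\dots|Y_t]$. Let $\ell$ satisfy (4). With probability at least $1-\delta$, the output $\breve U$ of Algorithm ProbeBasis satisfies, simultaneously for all unit vectors $\mathbf y$,*
$$\Big|\min_{\mathbf x}\|\mathbf y-\hat U\mathbf x\|-\min_{\mathbf x}\|\mathbf y-\breve U\mathbf x\|\Big|\le\frac{4\rho}{\ell}+\frac{600\,h^2\rho}{\gamma\,\ell}\sqrt{\frac{k+\rho}{m}}.$$

*Proof.* If $\gamma<m^{-2}$, then $\rho\ge1-\gamma\ge3/4$. The right side then exceeds one, and there is nothing to prove. So assume $\gamma\ge m^{-2}$, which gives $\log_2(2/\gamma)\le h$.

Let $P'=VP_k(T(1))V^\top$. By (5), $\eta\le3\Delta/2$. Proposition 7(c) and $\Delta\le1/(200h^2)$ give
$$\|P-P'\|\le\eta+3\eta^2\sqrt h\le2\Delta=4\rho/\ell.$$
If $q=k$, then $\breve U\breve U^\top=P'$. Otherwise $T(1)$ has gap at least $\gamma$ at rank $k$, by Proposition 7(b). Theorem 3 and Claim 9 then give
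$$\|P'-\breve U\breve U^\top\|\le\frac{14\nu}\gamma\le\frac{252\,h^2\rho}{\gamma\ell}\sqrt{\frac{5(k+\rho)}m}.$$
Add the two bounds and apply Claim 1. □

Define
$$\ell^*=\min\Big\{m,\;k+\frac\rho\epsilon+\frac{\rho}{\epsilon\gamma}\sqrt{\frac{k+\rho}m}\Big\}.\tag{7}$$
For $\epsilon\le1$, Theorem 10 gives error $\epsilon$ with $O(m\ell^*h^2+mh^4)$ words. If the required $\ell$ exceeds $m$, we use the global algorithm. Choosing $\ell$ requires only an upper bound on $\rho$ and a lower bound on $\gamma$.

**Remark (many timesteps).** Replacing $\delta$ by $\delta/t$ covers all of the first $t$ timesteps at which the hypotheses hold. The accepted points must be independent of the probes. This holds for a fixed sequence, and also when acceptance is decided from $B$ alone. If acceptance depends on earlier outputs of Algorithm 2, a separate set of probes for each timestep restores independence, at $t$ times the number of counters.

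**Remark (word length).** The analysis uses $E$ only through the two bounds of Lemma 5. Suppose $B$ is rounded after each update, and the resulting changes to $BB^\top$ have total spectral norm at most $\sigma$. The proof of Lemma 5 then gives both bounds with $\tau+2m\sigma$ in place of $\tau$. The counters are exact on rounded inputs, and Theorem 3 controls the effect of rounding the inputs. For a stream of $n$ points, stored words of $O(\log(mn/(\epsilon\min\{1,g\})))$ bits therefore suffice.

## 5 Optimality Analysis

We now show that every term of (7) is necessary. Call a stream of unit vectors *admissible* if $\tau/\lambda_k\le\rho$ and $g/\lambda_k\ge\gamma$. Call an algorithm *$\epsilon$-accurate* if, on every admissible stream, it outputs with probability at least $2/3$ a function within $\epsilon$ of $a_P$ on the unit sphere. From a correct output one can choose a rank-$k$ projector $\tilde P$ whose score is within $\epsilon$ of that function. Claim 1 then gives $\|\tilde P-P\|\le2\epsilon$.

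We use two standard facts.

**Theorem 11** (Special case of [20, Theorem 4.6.1 and (4.22)]). *There is a constant $c_1$ such that a uniformly random $a\times b$ sign matrix $G$ satisfies $\|G^\top G-aI\|\le c_1(\sqrt{ab}+b)$ with probability at least $0.99$.*

**Claim 12.** *Let $P_0\neq I$ be an orthogonal projector of rank $k$, and let $N$ be symmetric. Then*
$$\|(I-P_0)\big(P_k(P_0+N)-N\big)P_0\|\le4\|N\|^2.$$

*Proof.* The projector $P_1=P_k(P_0+N)$ commutes with $P_0+N$. Hence
$$(I-P_0)P_1P_0=(I-P_0)(NP_1-P_1N)P_0.$$
Replacing $P_1$ by $P_0$ on the right gives $(I-P_0)NP_0$. By Theorem 3, the change has norm at most $2\|N\|\|P_1-P_0\|\le4\|N\|^2$. □

**Hard Instances.** Let $c_2>0$ be a sufficiently small constant depending on $c_1$. Take integers $d\in[m/4,m/2]$ and $1\le r,k\le c_2m$. Alice holds a uniformly random $G\in\{\pm1\}^{d\times r}$. By Theorem 11, $M=G/\sqrt{2d}$ has norm at most one with probability at least $0.99$. Call $G$ *regular* in this case, and define the $m\times r$ matrix
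$$\Psi=\frac1{\sqrt2}\begin{pmatrix}I_r\\M\\(I_r-M^\top M)^{1/2}\\0\end{pmatrix}.$$
Its columns are orthonormal, so $\Pi=\Psi\Psi^\top$ is a projector.

Let $\mathbf e_i$, $\mathbf f_j$ and $\mathbf o_j$ be the coordinate vectors of the first, second and fourth blocks. Then
$$\mathbf e_i^\top\Pi\mathbf e_i=\frac12,\quad \mathbf f_j^\top\Pi\mathbf e_i=\frac{G_{ji}}{\sqrt{8d}},\quad\mathbf f_j^\top\Pi\mathbf f_{j'}=\frac{(GG^\top)_{jj'}}{4d},\quad\Pi\mathbf o_j=0.\tag{8}$$

Alice inserts each column of $\Psi$ with weight $w$, contributing $w\Pi$ to $C$. She sends the memory state to Bob, who continues the stream. If $G$ is not regular, she sends an arbitrary state. All weights below are rational, with a common denominator that is fixed in advance and polynomial in $m/(\epsilon\gamma)$. By scale invariance, they can be realized by repeating unit vectors.

**Lemma 13.** *Partition $\{1,\dots,d\}$ into blocks. Suppose that for every $i\le r$ and every block $S$, Bob has a continuation, independent of $G$, with the following property. With probability at least $0.98$ over $G$, the matrix $G$ is regular, the stream is admissible, and for some $\alpha\ge35\epsilon$,*
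$$\Big\|\big(\mathbf f_j^\top P\mathbf e_i-\alpha G_{ji}/\sqrt{|S|}\big)_{j\in S}\Big\|\le4\epsilon.\tag{9}$$
*Then every $\epsilon$-accurate algorithm uses $\Omega(mr)$ bits.*

*Proof.* Bob runs every continuation from Alice's state. He guesses $G_{ji}$ to be the sign of $\mathbf f_j^\top\tilde P\mathbf e_i$. When (9) holds and the algorithm succeeds, at most a fraction $(6/35)^2<0.03$ of his guesses in $S$ are wrong. His average success probability is therefore at least $0.98\cdot\frac23\cdot0.97>0.6$.

The entries of $G$ are independent. By Fano's inequality and the concavity of the binary entropy $H_2$, the state carries at least $(1-H_2(0.6))dr$ bits of information about $G$, even given the algorithm's random coins. □

**Theorem 14.** *There is a constant $c>0$ such that the following holds whenever $k\ge1$, $\rho\ge4$, $k+\rho\le cm$ and $0<\epsilon,\gamma\le c$. Every $\epsilon$-accurate one-pass algorithm uses $\Omega(m\ell^*)$ bits.*

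*Proof.* We treat the three terms of (7) separately. All implied constants are absolute, and $c$ is chosen last.

*The term $k$.* Take $r=k$, $w=1$, a single block, and the empty continuation. Then $P=\Pi$, the tail is zero and the relative gap is one. By (8), condition (9) holds with $\alpha=1/\sqrt8$.

For the other two terms we set
$$r=\lfloor\min\{c_2m,\ \rho/(2w)\}\rfloor.\tag{10}$$

*The term $\rho/\epsilon$.* Let $w\in[100\epsilon,200\epsilon]$ be a power of two, and use a single block. Bob inserts $P_0=\mathbf e_i\mathbf e_i^\top+\sum_{j<k}\mathbf o_j\mathbf o_j^\top$, so that $C=P_0+w\Pi$. Then $\lambda_k\ge1$, $\lambda_{k+1}\le w$ and $\tau\le wr\le\rho$, so the stream is admissible. Claim 12 and (8) give (9) with $\alpha=w/\sqrt8$, because $4w^2\le4\epsilon$.

*The gap term.* Let $n=\max\{k,\lfloor\rho/4\rfloor\}$. Choose $d$ divisible by $n$, use blocks of size $n$, and put $\xi=\sqrt{n/d}$. Choose powers of two $\theta$ and $w$ with
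$$\theta\in[4\gamma,8\gamma],\qquad w\xi/\theta\in[100\epsilon,200\epsilon].$$
Then $\rho/w$ has the order of the gap term in (7). If $w>\epsilon$, the previous case already gives the required bound. So assume $w\le\epsilon$.

Given $i$ and $S$, define a matrix $V$ of $q$ coordinate vectors and a diagonal $q\times q$ projector $P_0$ of rank $k$:

- If $n=k$, then $V$ consists of $\mathbf e_i$ and the $\mathbf f_j$ with $j\in S$. The projector $P_0$ selects the $\mathbf f_j$.
- If $n>k$, then $V$ also contains $\mathbf o_1,\dots,\mathbf o_{k-1}$. The projector $P_0$ selects these vectors and $\mathbf e_i$.

In both cases $q-k\le\rho/4$. Also, $P_0$ selects either $\mathbf e_i$ or the $\mathbf f_j$, but not both.

Write $K=V^\top\Pi V=K_0+K_1$, where $K_0$ is the diagonal part. By (8), $K_0$ does not depend on $G$. Apply Theorem 11 to the transpose of the submatrix of $G$ with rows in $S$. With probability at least $0.98$, the matrix $G$ is regular and
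$$\|K_1\|\le\sqrt{\frac n{8d}}+\frac{c_1(\sqrt{rn}+n)}{4d}\le\xi.$$
We work on this event.

For $x\in[0,1]$ and $z\ge1$, define
$$\phi_z(x)=wx+\frac{w^2x(1-x)}{z-w+wx}.$$
In particular, $\phi_1(x)=1-\frac{1-w}{1-w+wx}\in[0,w]$. Bob inserts coordinate vectors with positive weights so that
$$C=w\Pi+V\big(I+\theta P_0-\phi_1(K_0)\big)V^\top.$$

In the notation (1), we have $\|F\|,\|D\|\le w$. The identity $\Pi^2=\Pi$ gives $F^\top F=w^2K(I-K)$ and $DF=wF(I-K)$. Therefore $(z-D)^{-1}F=F(z-w+wK)^{-1}$, and
$$T(z)=I+\theta\big(P_0+N(z)\big),\qquad N(z)=\frac{\phi_z(K)-\phi_1(K_0)}\theta.$$
Both $K$ and $K_0$ have spectrum in $[0,1]$. For $z\in[1,1+2\theta]$ we thus have $\|\phi_z(K)-\phi_1(K)\|=O(w^2\theta)$. The resolvent identity gives
$$\phi_1(K)-\phi_1(K_0)=w(1-w)(1-w+wK)^{-1}K_1(1-w+wK_0)^{-1}=wK_1+O(w^2\xi).$$
Consequently, throughout this interval,
$$\|N(z)-(w/\theta)K_1\|=O(\epsilon^2),\qquad\|N(z)\|=O(\epsilon)<1/4.\tag{11}$$

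We next check admissibility. At $z=1+\theta/4$, $1+3\theta/4$ and $1+2\theta$, the matrix $T(z)$ has respectively $k$, $k$ and $0$ eigenvalues that are at least $z$. By Proposition 7(a),
$$\lambda_{k+1}<1+\theta/4,\qquad1+3\theta/4\le\lambda_k<1+2\theta.$$
So $g\ge\theta/2$ and $g/\lambda_k\ge\theta/4\ge\gamma$. Also,
$$\tau\le\operatorname{tr}\big((I-VP_0V^\top)C\big)\le(q-k)+wr\le\rho.$$
Hence the stream is admissible.

Finally, $T(\lambda_k)\succeq(1-\theta/4)I$, so Proposition 7(c) applies with $\kappa=8$ and $\eta\le2w\le2\epsilon$. It gives
$$\|P-VP_k(T(\lambda_k))V^\top\|\le3\epsilon.$$
By Claim 12 and (11), the entries of $P_k(T(\lambda_k))$ between $\mathbf e_i$ and the $\mathbf f_j$ form a vector within $O(\epsilon^2)$ of the corresponding entries of $(w/\theta)K_1$. By (8), condition (9) holds with $\alpha=w\xi/(\sqrt8\,\theta)\ge35\epsilon$.

In each of the three cases, Lemma 13 gives $\Omega(mr)$ bits. The largest of these bounds is $\Omega(m\ell^*)$. □

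## 6 Conclusion

A deterministic sketch combined with random samples of its residual reproduces the global anomaly scores even when the sketch error is much larger than the eigengap. In the range of Theorem 14, the one-pass memory needed is $m\ell^*$ up to logarithmic factors. For fixed $k$, $\rho$ and $\epsilon$, near-linear memory is possible down to relative gaps of about $m^{-1/2}$, and no further. We have not optimized the constants or logarithms, and we have not evaluated the algorithm experimentally. It remains open whether the same memory suffices when the stream depends on the reported scores.

## References

[1] D. Achlioptas and F. McSherry. Fast computation of low-rank matrix approximations. *J. ACM*, 54(2), 2007.

[2] N. Agarwal, B. Bullins, and E. Hazan. Second-order stochastic optimization for machine learning in linear time. *JMLR*, 18, 2017.

[3] N. Ailon and B. Chazelle. The fast Johnson–Lindenstrauss transform and approximate nearest neighbors. *SIAM J. Comput.*, 39(1), 2009.

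[4] A. Andoni and H. L. Nguyen. Eigenvalues of a matrix in the streaming model. In *SODA*, 2013.

[5] C. Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.*, 7(1), 1970.

[6] M. Ghashami, E. Liberty, J. M. Phillips, and D. P. Woodruff. Frequent Directions: Simple and deterministic matrix sketching. *SIAM J. Comput.*, 45(5), 2016.

[7] M. Ghashami and J. M. Phillips. Relative errors for deterministic low-rank matrix approximations. In *SODA*, 2014.

[8] A. Gu, S. Kumar, K. Tian, and C. Yang. Gap-free streaming PCA beyond rank-one updates: Near-optimal rates and applications to differential privacy. arXiv:2609.26508, 2026.

[9] H. Huang and S. Kasiviswanathan. Streaming anomaly detection using randomized matrix sketching. *PVLDB*, 9(3), 2015. Theorem and equation numbers refer to the authors' manuscript version.

[10] P. Kacham and D. P. Woodruff. Approximating the top eigenvector in random order streams. In *NeurIPS*, 2024.

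[11] A. Lakhina, M. Crovella, and C. Diot. Diagnosing network-wide traffic anomalies. In *SIGCOMM*, 2004.

[12] R.-C. Li. Relative perturbation theory: II. Eigenspace and singular subspace variations. *SIAM J. Matrix Anal. Appl.*, 20(2), 1998.

[13] E. Liberty. Simple and deterministic matrix sketching. In *KDD*, 2013.

[14] R. A. Meyer, C. Musco, C. Musco, and D. P. Woodruff. Hutch++: Optimal stochastic trace estimation. In *SOSA*, 2021.

[15] S. O'Rourke, V. Vu, and K. Wang. Random perturbation of low rank matrices: Improving classical bounds. *Linear Algebra Appl.*, 540, 2018.

[16] E. Price and Z. Xun. Spectral guarantees for adversarial streaming PCA. In *FOCS*, 2024.

[17] V. Sharan, P. Gopalan, and U. Wieder. Efficient anomaly detection via matrix sketching. In *NeurIPS*, 2018.

[18] W. Swartworth and D. P. Woodruff. Optimal eigenvalue approximation via sketching. In *STOC*, 2023.

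[19] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12(4), 2012.

[20] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[21] D. P. Woodruff. Low rank approximation lower bounds in row-update streams. In *NIPS*, 2014.

## A Deterministic Matrix Sketching

By Lemma 5 and Theorem 3, the projector $P_k(BB^\top)$ has score error at most $4\rho/(\gamma\ell)$ when $\ell\ge2k$. Thus $O(m\min\{m,k+\rho/(\epsilon\gamma)\})$ words suffice without randomness. We show that this is optimal up to the word length.

**Theorem 15.** *Under the hypotheses of Theorem 14, every deterministic $\epsilon$-accurate one-pass algorithm uses*
$$\Omega\Big(m\min\Big\{m,\ k+\frac{\rho}{\epsilon\gamma}\Big\}\Big)$$
*bits.*

*Proof.* The term $mk$ follows from Theorem 14. For the other term, choose powers of two $\theta\in[4\gamma,8\gamma]$ and $\omega\in[100\epsilon,200\epsilon]$. Use Alice's stream from Section 5 with $w=\omega\theta$ and with $r$ as in (10).

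Suppose the algorithm uses at most $dr/10$ bits. There are at least $0.99\cdot2^{dr}$ regular matrices, and a Hamming ball of radius $dr/4$ contains at most $2^{0.82dr}$ matrices. So two regular matrices $G,G'$ at distance more than $dr/4$ lead to the same state. In some column $i$ they differ on a set $S$ with $|S|\ge d/4$.

Let $\Pi,\Pi'$ be their projectors, and put $\mathbf x=|S|^{-1/2}\sum_{j\in S}G_{ji}\mathbf f_j$. By (8),
$$\mathbf x^\top\Pi\mathbf e_i=-\mathbf x^\top\Pi'\mathbf e_i\ge1/6.$$
Continue both streams with
$$\Xi=(1+\theta)P_0+\mathbf x\mathbf x^\top,\qquad P_0=\mathbf e_i\mathbf e_i^\top+\sum_{j<k}\mathbf o_j\mathbf o_j^\top.$$
Both resulting matrices have $\lambda_k\ge1+\theta$, $\lambda_{k+1}\le1+w$ and $\tau\le1+wr$. Hence both streams are admissible.

Let $P=P_k(\Xi+w\Pi)$ and $P'=P_k(\Xi+w\Pi')$. Since $P$ commutes with $\Xi+w\Pi$,
$$\theta\,\mathbf x^\top P\mathbf e_i=\mathbf x^\top(P\Xi-\Xi P)\mathbf e_i=w\,\mathbf x^\top(\Pi P-P\Pi)\mathbf e_i.$$
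Theorem 3 gives $\|P-P_0\|\le2\omega$. Replacing $P$ by $P_0$ on the right therefore shows that
$$|\mathbf x^\top P\mathbf e_i-\omega\,\mathbf x^\top\Pi\mathbf e_i|\le4\omega^2.$$
The same holds for $P'$ and $\Pi'$. Consequently,
$$\|P-P'\|\ge\omega/3-8\omega^2>2\epsilon.$$
But the algorithm gives the same output on both streams, so Claim 1 forces $\|P-P'\|\le2\epsilon$. This contradiction shows that more than $dr/10$ bits are needed. Since $r=\Omega(\min\{m,\rho/(\epsilon\gamma)\})$, the theorem follows. □
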